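# UNCOMPUTABLE CONVERGENCE FACTORS IN SUCCESSIVE PIECEWISE LINEAR OPTIMIZATION WITHOUT LIKQ

Claude

*Autonomous unpublished manuscript*

**Abstract.** Griewank and Walther determined the R-factor of successive piecewise linear optimization with a proximal term (SPLOP) under the Linear Independence Kink Qualification (LIKQ), strict complementarity and second order sufficiency. It equals $1-\mu/q$, where $\mu$ is the modulus of quadratic growth and $q$ the proximal parameter. We ask how much of this survives without LIKQ. Let $\gamma\le q$ bound the linearization error, and let the subproblems be solved globally. At a minimizer with all kinks active, strict complementarity and quadratic growth, $1-\mu/q$ remains an upper bound if $q\ge\gamma+\mu$ or $\mu/q\le1-1/\sqrt2$. For homogeneous quadratic data and $q\ge\gamma+\mu$ it is exact.

Our main result is that no formula or algorithm can replace it below this threshold. For all rational parameters with $\gamma\le q<\gamma+\mu$ and $q>2\mu$, and every small $\delta>0$, it is undecidable whether the R-factor is below $\mu/q$ or above $1-\mu/q-\delta$. The instances are minima of strongly convex quadratic forms in 27 variables, and all of them represent the function $\frac\mu2\|x\|^2$. With additional variables, the result persists under the Mangasarian–Fromovitz Kink Qualification (MFKQ), with strict complementarity and second order sufficiency on every branch problem.

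## 1. Introduction and Motivation

The local speed of an optimization method can usually be read off from an eigenvalue problem at the solution. Griewank and Walther [10] showed that this is also true of SPLOP as long as the active kinks are linearly independent. They observed experimentally that without this qualification the method can be faster than their theory predicts. We show that its speed then cannot, in general, be predicted from the problem data.

**The method and its R-factor.** Let $\varphi$ be evaluated by a program built from smooth operations, abs, min and max. Piecewise linearization [9] yields a model $M(x,y)=\varphi(x)+\Delta\varphi(x;y-x)$ with

$$|\varphi(y)-M(x,y)|\le\tfrac\gamma2\|y-x\|^2.\tag{1}$$

For fixed $q\ge\gamma$, a *run* of SPLOP is a sequence with

$$x_{k+1}\in\operatorname*{argmin}_y\big\{M(x_k,y)+\tfrac q2\|y-x_k\|^2\big\}.\tag{2}$$

The minimization is global, and ties may be broken in any way. The *R-factor* $R$ at $x_*$ is the supremum of $\limsup_k\|x_k-x_*\|^{1/k}$ over all runs converging to $x_*$. Under LIKQ, strict complementarity and second order sufficiency, [10, Prop. 3.3] gives

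$$R=\|I-U^\top HU/q\|=1-\mu/q,\tag{3}$$

where $U^\top HU$ is the reduced Hessian of the Lagrangian and $\mu$ is its smallest eigenvalue.

**Minima of quadratic forms.** Our lower bound concerns the objectives

$$\varphi(x)=\min_{0\le j\le N}\tfrac12x^\top H_jx,\qquad \mu I=H_0\preceq H_j\preceq\gamma I,\tag{4}$$

evaluated by successive binary minima. As a function, each of them is $\frac\mu2\|x\|^2$. Only the representation varies, and the subproblems have closed form solutions.

**LEMMA 1.1.** *The objective (4) satisfies (1). The successors of $x\ne0$ under (2) are exactly the points $(I-H_j/q)x$ for which $j$ maximizes the score*

$$S_j(x)=\|(\tfrac12I-H_j/q)x\|\,/\,\|x\|.$$

*Proof.* The model is the minimum of the tangents to the quadratic forms at $x$, which gives (1). The $j$-th tangent plus the proximal term has the unique minimizer $(I-H_j/q)x$. Its minimal value is

$$\tfrac12x^\top H_jx-\tfrac1{2q}\|H_jx\|^2=\tfrac q2\|x\|^2\big(\tfrac14-S_j(x)^2\big).\qquad\square$$

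*Example 1.2.* For $\varphi(x)=\frac12\min(\mu x^2,\gamma x^2)$ with $\mu<\gamma\le q$, one finds $R=1-\mu/q$ if $q\ge\gamma+\mu$, and $R=1-\gamma/q$ otherwise. So below the threshold $\gamma+\mu$ an inactive piece can take control of the iteration.

**Results.** We use this effect to make the iteration simulate a Turing machine. For fixed rational parameters with $q\ge\gamma$ and $q>2\mu$, the class (4) in 27 variables obeys the dichotomy

$$\begin{aligned}q\ge\gamma+\mu&:\quad R=1-\mu/q\ \text{ for every instance},\\ q<\gamma+\mu&:\quad R\text{ cannot be computed to within any fixed error below }\tfrac12-\mu/q.\end{aligned}$$

For example, if $q=\gamma=100\mu$, no algorithm distinguishes $R<0.01$ from $R>0.98$. The first line is a special case of Theorem 3.2. The second is proved in Theorem 4.5 and Corollary 4.6, which also covers MFKQ when the dimension is allowed to grow.

**Earlier work.** Linear convergence as such is known in several degenerate settings. Anitescu [1] proved it for nonlinear programs under quadratic growth and the Mangasarian–Fromovitz constraint qualification (MFCQ). Drusvyatskiy and Lewis [8] proved it for convex composite problems under an error bound. Error bounds for general models satisfying (1) are derived in [7], and their relation to quadratic growth for semialgebraic functions is the subject of [6]. These results lead to estimates of the factor, not to its value. For nonsmooth BFGS, the recent preprint [16] shows that certain local variational data do not bound the rate. Here the entire rational input is available, and the rate still cannot be approximated. The closest hardness result we know for abs-normal forms is the co-NP-completeness of testing first order minimality, due to Tian and So [15].

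Our reduction starts from Hooper's theorem [11]. Its use for stability questions is due to Blondel, Bournez, Koiran and Tsitsiklis [4], see also [3], and the coding of tapes by real numbers goes back at least to Moore [12]. Those constructions may choose the maps and the switching regions separately. In Lemma 1.1 all maps are symmetric contractions, and they dictate their own switching rule. Overcoming this restriction is the new part of the proof. For comparison, the joint spectral radius has an undecidable threshold problem [5] but can be approximated to any accuracy.

**Paper organization.** Section 2 states the assumptions and shows how to enforce MFKQ. Section 3 proves the upper bound, and Section 4 gives the undecidability construction. Section 5 lists what remains open.

## 2. Abs-normal Forms and Standing Assumptions

Following [10], we write $\varphi(x)=f(x,|z|)$ with $z=F(x,|z|)\in\mathbb R^s$. Here $f$ and $F$ are $C^2$, and $F_i$ depends on $|z_j|$ only for $j<i$. The model $M(x,\cdot)$ arises by replacing $f$ and $F$ by their tangents at $(x,|z(x)|)$.

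We consider a *localized* point $x_*$, which means $z(x_*)=0$. The derivatives at $(x_*,0)$ are denoted by $Z=F_x$, $L=F_{|z|}$, $a=f_x$ and $b=f_{|z|}$. We assume the following.

- **(A1)** The subproblems (2) are solved over a closed neighborhood $\mathcal N$ of $x_*$, possibly $\mathbb R^n$. On $\mathcal N$, inequality (1) holds, the sublevel sets of $\varphi$ are compact, and $x_*$ is the only minimizer.
- **(A2)** *Strict complementarity:* $\Delta\varphi(x_*;v)\ge c_0\|Zv\|$ for some $c_0>0$ and all $v$.
- **(A3)** *Quadratic growth:* $\mu=\liminf_{x\to x_*}2(\varphi(x)-\varphi(x_*))/\|x-x_*\|^2$ is positive and finite.

We call the data *homogeneous quadratic* if $x_*=0$, $\mathcal N=\mathbb R^n$, and each of $f,F_1,\dots,F_s$ is a quadratic form in $x$ plus a linear form in $|z|$. The objectives (4) have such data and satisfy (A1)–(A3), with $Z=0$.

**Kink qualifications.** LIKQ means that $Z$ has full row rank. MFKQ [10, Def. 2.6] holds in particular if every $\sigma\in\{-1,1\}^s$ is, for some $v$, the sign vector of the solution of $z=Zv+L|z|$. In that case MFCQ holds for every *branch problem*, obtained by substituting $\sigma_iz_i$ for $|z_i|$ and imposing $\sigma_iz_i\ge0$.

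The next result shows that MFKQ excludes none of the behavior that occurs in (4).

**PROPOSITION 2.1.** *Given (4) and $q\ge\gamma$, define*

$$\tilde\varphi(x,t)=\min_{0\le j\le N}\big\{\tfrac12x^\top H_jx+|t_j|\big\}+\|t\|_1,\qquad t\in\mathbb R^{N+1}.\tag{5}$$

*At the origin, $\tilde\varphi$ satisfies MFKQ and (A1)–(A3) with the same $\mu$ and $\gamma$. Each branch problem has strictly positive multipliers for which the reduced Hessian is positive definite. The R-factors of (4) and (5) coincide.*

*Proof.* The switching variables are $t_0,\dots,t_N$ and the differences $z_1,\dots,z_N$ formed in the binary minima. Linearization at the origin gives

$$z_i=\min(|t_0|,\dots,|t_{i-1}|)-|t_i|.$$

Choosing nonzero $t_0,t_1,\dots$ in turn, we can produce every sign vector. Hence MFKQ holds.

The model only replaces the quadratic forms by their tangents, so (1) holds. Moreover $\ker Z=\{t=0\}$, the model at the origin is at least $\|t\|_1$, and $\tilde\varphi\ge\frac\mu2\|x\|^2+\|t\|_1$ with equality for $t=0$. This gives (A1)–(A3).

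On a branch, the objective is some $\frac12x^\top H_jx$ plus a linear form with positive coefficients in the nonnegative variables $\pm t_i$. Give the sign constraints on $z_1,\dots,z_N$ small positive multipliers. Stationarity then determines positive multipliers for the remaining constraints, and the reduced Hessian is a small perturbation of $H_j$.

Finally, suppose the current iterate has second component $\bar t$ with $\|\bar t\|_\infty\le1/q$. Replacing a candidate $t\ne0$ by $0$ lowers the objective of (2) by at least $\|t\|_1-q\,\bar t^\top t+\frac q2\|t\|^2>0$. So the next iterate has $t=0$, and from then on the runs are those of (4). $\square$

## 3. Linear Convergence without Kink Qualification

We normalize $x_*=0$, $\varphi(0)=0$ and, by scaling $f$, $q=1$. We will rescale the subproblems and pass to the limit, as is customary in second order epi-differentiation [13, Chap. 13].

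**The limiting model.** For $c\in\mathbb R^s$ and $v\in\mathbb R^n$ let

$$\psi(c,v)=a^\top v+b^\top|z|,\qquad\text{where }z=c+Zv+L|z|.$$

This function is Lipschitz and positively homogeneous, and $\psi(0,\cdot)=\Delta\varphi(0;\cdot)$. Applying (A2) to $\pm v\in\ker Z$ shows that $a\perp\ker Z$. Hence $\psi(c,\cdot)$ is invariant under translation by $\ker Z$. It attains its minimum because $\psi(c,v)\ge c_0\|Zv\|-C\|c\|$. For $\xi,m\in\ker Z$ put

$$K(\xi,m)=f_{xx}[\xi,m]+\min_v\psi(F_{xx}[\xi,m],v),$$

with derivatives taken at the origin. This is positively homogeneous in $m$.

**LEMMA 3.1.** *Let $t_k\downarrow0$, $\xi,\eta\in\ker Z$, and $x_k=t_k\xi+o(t_k)$. For every sequence $y_k=t_k\eta+o(t_k)$,*

$$\liminf_k M(x_k,y_k)/t_k^2\ge K(\xi,\eta-\xi/2).$$

*For some $v$ depending only on $\xi$ and $\eta$, the choice $y_k=t_k\eta+t_k^2v$ gives convergence to this value.*

*Proof.* Drop the index $k$. Let $\tilde z$ be the switching vector of the model at $y$, and put $w=(x,|z(x)|)$ and $\tilde w=(y,|\tilde z|)$. Since $Zx$ and $Zy$ are $o(t)$, forward substitution shows that $z(x)$ and $\tilde z$ are $o(t)$. With $m=\eta-\xi/2$, Taylor expansion gives

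$$\begin{aligned}\tilde z=F(w)+F'(w)(\tilde w-w)&=F'(0)\tilde w+F''(0)[w,\tilde w-w/2]+o(t^2)\\&=Zy+L|\tilde z|+t^2F_{xx}[\xi,m]+o(t^2).\end{aligned}$$

The same expansion applies to $f$. Therefore

$$M(x,y)/t^2=f_{xx}[\xi,m]+\psi(F_{xx}[\xi,m],y/t^2)+o(1).$$

Both claims follow, the second with a minimizer $v$ of $\psi(F_{xx}[\xi,m],\cdot)$. $\square$

Applying (1) and (A3) along the second sequence of the lemma yields

$$K(\xi,\eta-\xi/2)\ge\tfrac\mu2\|\eta\|^2-\tfrac\gamma2\|\eta-\xi\|^2\qquad(\xi,\eta\in\ker Z).\tag{6}$$

By (1) and (A2) we also have

$$\varphi(y)\ge c_0\|Zy\|-\tfrac\gamma2\|y\|^2.\tag{7}$$

So the limit directions of any sequence realizing $\mu$ in (A3) lie in $\ker Z$. The lemma with $x_k=y_k$ then shows that $\mu$ is the minimum of $K(\xi,\xi)$ over unit vectors $\xi\in\ker Z$. Taking $\eta=\xi/2$ in (6) shows that $\mu\le\gamma$.

Under LIKQ we can write $a=-Z^\top\lambda$. Then $\psi(c,v)=\lambda^\top c+(b+L^\top\lambda)^\top|z|-\lambda^\top z$, and $z$ ranges over all of $\mathbb R^s$ as $v$ varies. In that case (A2) is the strict normal growth condition of [10], $K(\xi,m)=\xi^\top Hm$, and $\mu$ is the eigenvalue in (3).

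**THEOREM 3.2.** *Let $x_*$ be localized, let (A1)–(A3) hold, and let $q\ge\gamma$. Then all runs started near $x_*$ converge to it, and*

$$R\le\max\{1-\mu/q,\ 1/\sqrt2\}.$$

*If $q\ge\gamma+\mu$, then $R\le1-\mu/q$, with equality for homogeneous quadratic data.*

*Proof.* Keep $q=1$, and let $\rho_*$ denote the asserted bound in either case.

*Step 1: the limiting subproblem.* Fix a unit vector $\xi\in\ker Z$. Suppose that $\eta$ minimizes

$$K(\xi,\eta-\xi/2)+\tfrac12\|\eta-\xi\|^2\tag{8}$$

over $\ker Z$. We claim that $\|\eta\|\le\rho_*$.

Write $\eta=\xi/2+\ell e$ with $\ell\ge0$ and $\|e\|=1$. Then (8) equals $\frac18+\frac12\ell^2-\ell g(e)$, where $g(e)=\frac12\xi^\top e-K(\xi,e)$. Hence $\ell=\max(0,g(e))$. Put $\theta=(1-\xi^\top e)/2\in[0,1]$. Inequality (6) at the point $(\xi+e)/2$ gives $K(\xi,e)\ge\mu(1-\theta)-\gamma\theta$, that is,

$$g(e)\le(\tfrac12-\mu)(1-\theta)+(\gamma-\tfrac12)\theta.\tag{9}$$

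If $\gamma+\mu\le1$, then $\mu\le\frac12$ and (9) gives $\ell\le\frac12-\mu$. Thus $\|\eta\|\le1-\mu$.

In the general case put $\nu=1-\rho_*\le\mu$. Since $\gamma\le1$, (9) gives $\ell\le\bar\ell:=\frac12-\nu+\nu\theta$. The quantity $\|\eta\|^2=\frac14+(1-2\theta)\ell+\ell^2$ is convex in $\ell$. It equals $\frac14$ at $\ell=0$, and at $\ell=\bar\ell$ it equals

$$\rho_*^2+\theta(1-2\rho_*^2)-\theta^2\nu(2-\nu)\le\rho_*^2.$$

This proves the claim.

*Step 2: the actual iteration.* Any successor $x^+$ of $x$ satisfies

$$\varphi(x^+)\le M(x,x^+)+\tfrac12\|x^+-x\|^2\le M(x,0)+\tfrac12\|x\|^2\le\|x\|^2.$$

By (A1), $x^+\to0$ as $x\to0$. Hence (A3) and (7) give, for small $x$,

$$\|x^+\|\le C\|x\|,\qquad\|Zx^+\|\le C\|x\|^2.\tag{10}$$

Fix $\rho\in(\rho_*,1)$. There is $\epsilon>0$ such that $\|x^+\|\le\rho\|x\|$ whenever $\|x\|\le\epsilon$ and $\|Zx\|\le\epsilon\|x\|$. Otherwise (10) would give a sequence $x\to0$ with $x/\|x\|\to\xi\in\ker Z$, $x^+/\|x\|\to\eta\in\ker Z$ and $\|\eta\|\ge\rho$. By Lemma 3.1, $\eta$ would minimize (8), contrary to Step 1.

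If instead an iterate with $k\ge1$ has $\|Zx_k\|>\epsilon\|x_k\|$, then (10) gives $\|x_{k+1}\|\le C^2\|x_{k-1}\|^2/\epsilon$. Close to the origin we therefore always have

$$\|x_{k+1}\|\le\max\{\rho\|x_k\|,\ \rho^2\|x_{k-1}\|\}.$$

Induction yields local convergence and $R\le\rho$. Now let $\rho\downarrow\rho_*$.

*Step 3: equality.* For homogeneous quadratic data, $M(x,y)=K(x,y-x/2)$ holds exactly. Choose a unit vector with $K(\xi,\xi)=\mu$. If $\gamma+\mu\le1$, then $e=\xi$ maximizes $g$ by (9). So $(1-\mu)\xi$ is a successor of $\xi$, and by homogeneity $x_k=(1-\mu)^k\xi$ is a run. $\square$

## 4. Undecidability below the Threshold

Fix positive rational numbers with

$$2\mu<q,\qquad\gamma\le q<\gamma+\mu,\qquad\delta<1-2\mu/q.\tag{11}$$

We again scale to $q=1$, so that $\mu<\frac12$ and $1-\mu<\gamma\le1$. All constants in this section, including those in $O(\cdot)$, depend only on these numbers and never on the machine being simulated.

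The iterates will be $9\times3$ matrices. A configuration of the machine corresponds to a matrix $c\,\xi^\top$, where $c$ records the control state and $\xi$ the tape. One quadratic form contracts quickly and has a constant score. It wins whenever the machine has no legal move.

**Stack automata.** A Turing machine is *immortal* if it runs forever from some configuration, with any state and any tape, possibly containing infinitely many nonblank cells. Otherwise it is *mortal*. Hooper [11] proved that no algorithm decides whether a given Turing machine is immortal.

A *stack automaton* is a finite directed multigraph without isolated vertices, acting on two infinite stacks over the alphabet $\{-1,1\}$. Each edge pushes or pops a specified letter on a specified stack. A pop edge can be used only if its letter is on top. Each vertex has at most one outgoing edge, or else two edges that pop different letters from the same stack. Immortality again means that some configuration has an infinite computation.

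Every Turing machine can be converted into such an automaton. Code the tape symbols by binary words of equal length, and keep the two halves of the tape on the two stacks. A machine step becomes a bounded sequence of pops and pushes between vertices that represent machine states. Reading a word that codes no symbol stops the automaton. An infinite computation of the automaton reaches a state vertex and afterwards reads only valid words, so it yields an infinite computation of the machine. Thus the automaton is immortal exactly when the machine is.

Code a stack $(\ell_1,\ell_2,\dots)$, with $\ell_1$ on top, by $u=4\sum_i\ell_i5^{-i}\in[-1,1]$. Code the pair of stacks by $\xi=(\xi_0,\xi_1,\xi_2)=(1,u_1,u_2)$. If the edge $e$ pushes $\ell$ on stack $i$, let $B_e$ be the $3\times3$ matrix that replaces $\xi_i$ by $(\xi_i+4\ell\xi_0)/5$. For the corresponding pop, let $B_e$ be the inverse. The following lemma does not assume that the vectors are valid codes.

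**LEMMA 4.1.** *Let $e_0,e_1,\dots$ be an infinite walk, and let $\xi^{k+1}=B_{e_k}\xi^k$. If $\xi_1^2+\xi_2^2<4\xi_0^2$ holds after every pop, then the automaton is immortal.*

*Proof.* If there are only finitely many pops, a tail of the walk is a computation. Otherwise start just after a pop, and normalize the invariant coordinate $\xi_0$ to $1$. Then $\xi_1,\xi_2\in[-2,2]$ at all times, since pushes preserve this interval.

On each stack, match every pop with the latest push not yet matched, if there is one. We claim that matched operations carry the same letter. Consider a push of $\ell$ applied to the value $u$, matched with a pop of $\ell'$. By induction, the operations on this stack between them cancel. The value after the pop is therefore $u+4(\ell-\ell')$, which lies in $[-2,2]$ only if $\ell=\ell'$.

Now take the letters of the unmatched pops, in order and continued arbitrarily, as the initial stack contents. The walk is then a computation. $\square$

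**Symmetric factors.** For a pop edge put

$$E_e=10^{-3}B_e^\top\operatorname{diag}(3,-1,-1)B_e.$$

Since $\|B_e\|_F^2=43$, we have $\|E_e\|\le\frac15$.

**LEMMA 4.2.** *For rational $\tau\in(0,1]$ one can compute, for each edge $e$, a sequence of rational symmetric matrices $T$ with $\|T-I\|\le\tau$ and the following properties.*

1. *Its length is even, at least four, and $O(1/\tau)$.*
2. *Applied in order, the matrices give $B_e$ times a scalar that is at least one.*
3. *For a pop edge the first matrix is $I+\tau E_e$. All other matrices satisfy $T\succ I$.*

*Proof.* Each of the eight possible matrices $B_e$ has a rational diagonalization $WDW^{-1}$ with $D\succ0$. As is classical [2], it is then the product of the positive definite matrices $WW^\top$ and $W^{-\top}DW^{-1}$.

For each of these factors $A$, put $A_i=I+(i/k)(A-I)$. The $k$ matrices $A_iA_{i-1}^{-1}$ are symmetric and have product $A$. They lie within $\tau/4$ of $I$ for a suitable $k=O(1/\tau)$ with $k\ge2$. Multiplying each by $1+\tau/2$ moves its eigenvalues into $(1,1+\tau]$.

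For a pop edge, put $I+\tau E_e$ and $(1+\tau/2)(I+\tau E_e)^{-1}$ in front. The second of these also has eigenvalues in $(1,1+\tau]$, because $\|(I+\tau E_e)^{-1}-I\|\le\tau/4$. $\square$

Replace each edge by a directed path whose *arcs* $j$ carry these matrices $T_j$. We call the vertices of the subdivided graph *nodes*. This graph is bipartite, with the original vertices among the *even* nodes. Two different arcs share at most one node.

**Choice of parameters.** For rational $\kappa>0$ put

$$\omega=\frac1{1+\kappa^2},\qquad\chi(r)=r^2-\omega r+\tfrac14,\qquad\varepsilon_0=\tfrac12-\mu.$$

As $\kappa\to0$, the larger root $r_0$ of $\chi(r)=\varepsilon_0^2$ tends to $1-\mu$ from below. Fix $\kappa$ so that $r_0>\max\{\frac12,1-\mu-\delta\}$. Define $w_0\in(0,1)$ by $r_0^2=(1-\mu)^2(1-w_0)+\mu^2w_0$. Then fix a rational $\beta\in(0,1)$ so small that

$$2\beta<(1-\beta)\sqrt{1-\omega^2},\qquad\frac\mu{r_0}\sqrt{w_0}+2\beta<\sqrt{w_0},\qquad r_0\sqrt{1-\beta^2}-\beta>\tfrac12.\tag{12}$$

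Let the automaton have $m$ vertices and edges in total. Set

$$h=h_0/m^2,\qquad\tau=\beta^2h/2,$$

where $h_0>0$ is a sufficiently small rational constant. The subdivided graph has $O(m/h)$ nodes. Assign to them rational unit vectors $\hat c_\nu\in\mathbb R^4$ with

$$\operatorname{dist}(\hat c_\nu,\mathbb R\hat c_{\nu'})\ge d\quad(\nu\ne\nu'),\qquad d=C^{-1}(h/m)^{1/3}.$$

These can be chosen one after another. Each choice excludes a closed set of measure $O(d^3)$ from the unit sphere, and rational points are dense in the sphere. Note that

$$\sqrt h/d=O(m^{1/3}h^{1/6})=O(h_0^{1/6}).\tag{13}$$

Thus a small $h_0$ makes $h$, $\tau$ and $\sqrt h/d$ small uniformly in the automaton. We use this below without further comment.

Define vectors in $\mathbb R^9$ by

$$c_\nu=(1,\kappa\hat c_\nu,0)\ \text{ for even }\nu,\qquad c_\nu=(1,0,\kappa\hat c_\nu)\ \text{ for odd }\nu.$$

They all have the same length, and the two ends of any arc enclose an angle with cosine $\omega$.

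Choose rational numbers $r>r_0$ and $\varepsilon>0$ with

$$\varepsilon^2=\chi(r),\qquad\varepsilon_0^2+h\le\varepsilon^2\le\varepsilon_0^2+2h.\tag{14}$$

This is possible because the hyperbola $\varepsilon^2-(r-\omega/2)^2=(1-\omega^2)/4$ is rationally parametrized by $\varepsilon+r-\omega/2$. We have $r=r_0+O(h)$. Finally put

$$p_+=1-\mu-h,\qquad p_-=\frac{r(p_+\omega-r)}{p_+-r\omega}.\tag{15}$$

The denominator is bounded away from zero. Since $r_0^2-\omega r_0+\mu(1-\mu)=0$, we get $p_-=\mu+O(h)$.

**The objective.** For an arc $j$ from $\nu$ to $\nu'$, write $c=c_\nu$, $c'=c_{\nu'}$ and $V_j=\operatorname{span}(c,c')$. Define a rational $9\times9$ matrix by

$$P_jc=rc',\qquad P_jc'=(p_++p_-)c'-\frac{p_+p_-}r\,c,\qquad P_j=\tfrac12I\ \text{ on }V_j^\perp.$$

The definition of $p_-$ is equivalent to $c'^\top P_jc=c^\top P_jc'$, so $P_j$ is symmetric. Its eigenvalues on $V_j$ are $p_\pm$.

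Let $v_\pm$ be corresponding unit eigenvectors, and put $w=(c^\top v_-)^2/\|c\|^2$. From $P_jc=rc'$ we get $r^2=p_+^2(1-w)+p_-^2w$. Hence

$$w=w_0+O(h),\qquad|c'^\top v_-|/\|c'\|=(p_-/r)\sqrt w.\tag{16}$$

Put $\alpha_\pm=|p_\pm-\frac12|=\varepsilon_0+O(h)$. Computing $\|(P_j-\frac12I)c\|^2/\|c\|^2$ in two ways gives the identity in

$$\varepsilon^2=\alpha_+^2+(\alpha_-^2-\alpha_+^2)w,\qquad\alpha_-^2-\alpha_+^2\ge h.\tag{17}$$

The inequality follows from it by (14), since $\alpha_+<\varepsilon_0$ and $w\le1$.

Identify $\mathbb R^{27}$ with the $9\times3$ matrices under the Frobenius norm. Our instance of (4) has the Hessians

$$H_0=\mu I,\qquad H_\dagger=(\tfrac12+\varepsilon)I,\qquad H_jX=X-P_jXT_j\ \text{ for each arc }j.\tag{18}$$

The symmetric map $X\mapsto P_jXT_j$ has positive eigenvalues, which lie in $[p_-(1-\tau),p_+(1+\tau)]\subset[1-\gamma,1-\mu]$. Also $\frac12+\varepsilon=1-\mu+O(h)\in[\mu,\gamma]$. So the bounds in (4) hold.

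The scores of $H_0$ and $H_\dagger$ are the constants $\varepsilon_0<\varepsilon$. By Lemma 1.1, every step therefore has one of two forms:

- an *idle step* $X\mapsto(\frac12-\varepsilon)X$;
- an *arc step* $X\mapsto P_jXT_j$, where $j$ is *admissible* at $X$, meaning $S_j(X)\ge\varepsilon$.

**Admissible arcs.** For $X\ne0$, let $D_j(X)$ be the distance from $X/\|X\|$ to the space of matrices with columns in $V_j$. Define $D_\nu(X)$ in the same way with $\mathbb Rc_\nu$ in place of $V_j$.

**LEMMA 4.3.** *There are constants $C_1$ and $\vartheta<1$ such that the following holds for every arc $j$ from $\nu$ to $\nu'$ and every $X\neq0$.*

*(a) $D_\nu(X)$ and $D_{\nu'}(X)$ are not both at most $\beta$.*

*(b) If $j$ is admissible at $X$, then $D_{\nu'}(X)>\beta$, and both $D_j(X)$ and $D_j(P_jXT_j)$ are at most $C_1\sqrt h$.*

*(c) If $D_j(X)\le C_1\sqrt h$ and an arc $i\ne j$ is admissible at $X$, then the tail $\bar\nu$ of $i$ is a node of $j$, and $D_{\bar\nu}(X)\le\beta$.*

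*(d) If $D_\nu(X)\le\beta$, then $D_{\nu'}(P_jXT_j)\le\vartheta D_\nu(X)$.*

*Proof.* Normalize $\|X\|=1$.

(a) Suppose both are at most $\beta$. The projection of $X$ onto the matrices $c\,\xi^\top$ has norm at least $1-\beta$. Its distance from the matrices $c'\xi^\top$ is thus at least $(1-\beta)\sqrt{1-\omega^2}$, but also at most $2\beta$. This contradicts (12).

(b) Since $\|P_j\|\le1$, $\|P_j-\frac12I\|\le\frac12$ and $\|T_j-I\|\le\tau$, admissibility gives

$$\varepsilon^2-2\tau\le\|(P_j-\tfrac12I)X\|^2=\alpha_+^2\|X^\top v_+\|^2+\alpha_-^2\|X^\top v_-\|^2.\tag{19}$$

The right side is at most $\alpha_+^2+(\alpha_-^2-\alpha_+^2)\|X^\top v_-\|^2$. By (17),

$$\|X^\top v_-\|^2\ge w-2\tau/h=w-\beta^2,$$

so $\|X^\top v_-\|\ge\sqrt w-\beta$. If $D_{\nu'}(X)\le\beta$, then (16) would give $\|X^\top v_-\|\le(p_-/r)\sqrt w+\beta$. These two bounds contradict (12).

The right side of (19) is also at most $\alpha_-^2(1-D_j(X)^2)$. Hence $D_j(X)^2\le(\alpha_-^2-\varepsilon^2+2\tau)/\alpha_-^2=O(h)$. The arc step preserves the splitting of the columns into $V_j$ and $V_j^\perp$, and its eigenvalues lie in $[\mu/2,1]$. So it increases $D_j$ by a factor of at most $2/\mu$.

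(c) Let $Y=c_\nu y_\nu^\top+c_{\nu'}y_{\nu'}^\top$ be the projection of $X$ onto the matrices with columns in $V_j$. By (b), $Y$ lies within $2C_1\sqrt h$ of a matrix with columns in $V_i$.

Suppose that $\nu$ is not a node of $i$, and consider the four rows in which $\hat c_\nu$ is stored. There $Y$ equals $\kappa\hat c_\nu y_\nu^\top$. Vectors of $V_i$ restrict there to multiples of $\hat c_{\nu''}$, where $\nu''\ne\nu$ is the node of $i$ of the same parity. Hence $\kappa d\|y_\nu\|\le2C_1\sqrt h$. The same argument applies to $\nu'$.

Deleting from $Y$ the terms whose nodes do not belong to $i$ thus leaves a matrix within $O(\sqrt h/d)$ of $X$. By (13), this distance is at most $\beta<1$. So the two arcs share a node $\bar\nu$, and $D_{\bar\nu}(X)\le\beta$. By (b), this node is not the head of $i$.

(d) For $y\perp c$ we have $\operatorname{dist}(P_jy,\mathbb Rc')\le\frac12\|y\|$. Indeed, the component of $y$ in $V_j^\perp$ is halved. For the component in $V_j$, comparing areas gives the factor $p_+p_-/r$, which is less than $\frac12$ because $\mu(1-\mu)<\frac14$ and $r_0>\frac12$.

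Write $X=c\,\xi^\top+Y$ with $c^\top Y=0$, so that $\|Y\|=D_\nu(X)$. Then $P_jXT_j=rc'(T_j\xi)^\top+P_jYT_j$, and

$$D_{\nu'}(P_jXT_j)\le\frac{(1+\tau)\,D_\nu(X)}{2(1-\tau)\big(r\sqrt{1-\beta^2}-\beta\big)}.$$

By (12), the factor is at most a constant $\vartheta<1$. $\square$

On matrices that represent a node exactly, the scores read the stacks.

**LEMMA 4.4.** *Let $X=c_\nu\xi^\top\ne0$. Only arcs leaving $\nu$ can be admissible at $X$. An arc $j$ from $\nu$ to $\nu'$ maps $X$ to $rc_{\nu'}(T_j\xi)^\top$. If $T_j\succ I$, then $S_j(X)>\varepsilon$. If $j$ is the first arc of a pop edge $e$ and $\zeta=B_e\xi$, then*

$$\zeta_1^2+\zeta_2^2\le2\zeta_0^2\ \Rightarrow\ S_j(X)>\varepsilon,\qquad\zeta_1^2+\zeta_2^2\ge4\zeta_0^2\ \Rightarrow\ S_j(X)<\varepsilon.$$

*Proof.* Take any arc containing $\nu$. If it is admissible, it leaves $\nu$ by Lemma 4.3(b). Any other admissible arc leaves $\nu$ by parts (c) and (a).

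For an arc $j$ leaving $\nu$, write $T_j=I+G$. Expanding $\|rc_{\nu'}(T_j\xi)^\top-\frac12c_\nu\xi^\top\|^2$ and using (14) gives

$$\big(S_j(X)^2-\varepsilon^2\big)\|\xi\|^2=r(2r-\omega)\,\xi^\top G\xi+r^2\|G\xi\|^2.$$

Here $2r-\omega\ge2r_0-1>0$. So the right side is positive whenever $\xi^\top G\xi>0$. This covers the case $T_j\succ I$ and the first implication, where $G=\tau E_e$.

If $\zeta_1^2+\zeta_2^2\ge4\zeta_0^2$, then $10^3\xi^\top E_e\xi=4\zeta_0^2-\|\zeta\|^2\le-\|\zeta\|^2/5$. The right side is then at most $(-C^{-1}\tau+\tau^2)\|\xi\|^2<0$. $\square$

We can now determine the behavior of all runs, including those whose starting point represents no configuration.

**THEOREM 4.5.** *Fix positive rational $\mu,\gamma,q,\delta$ satisfying (11). There is an algorithm that converts a Turing machine into an objective (4) on $\mathbb R^{27}$ with rational data such that*

$$R<\mu/q\ \text{ if the machine is mortal},\qquad R>1-\mu/q-\delta\ \text{ if it is immortal}.$$

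*Both statements hold for every rule of breaking ties in (2). Hence it is undecidable which of the two alternatives holds.*

*Proof.* Scale to $q=1$ and take the instance (18). The constants $\kappa,\beta,h_0$ are fixed in advance, and all other choices above are effective.

*The immortal case.* Start at $X_0=c_\nu\xi^\top$, where $\nu$ and $\xi=(1,u_1,u_2)$ code a configuration with an infinite computation. A correct pop produces codes with $u_1^2+u_2^2\le2$. A pop of the wrong letter produces a coordinate of modulus at least $7$. By Lemmas 4.2 and 4.4 and induction, the next arc of the computation always has score greater than $\varepsilon$, and no other arc is admissible.

So the run is unique and follows the computation. It converges to zero because $\|I-H_j\|\le1-\mu$. Whenever it is at an original vertex after $k$ steps, Lemma 4.2 and $\xi_0=1$ give $\|X_k\|\ge r^k$. Hence $R\ge r>1-\mu-\delta$.

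*The mortal case.* We show that every run eventually satisfies

$$\|X_{k+1}\|\le(\tfrac12-\varepsilon)\|X_k\|.\tag{20}$$

This suffices, since $\frac12-\varepsilon<\mu$. We may assume that $X_0\ne0$ and that there are infinitely many arc steps. Idle steps satisfy (20) and only rescale the iterate, so we delete them. We obtain nonzero matrices with $X_{k+1}=P_{j_k}X_kT_{j_k}$, where $j_k$ is admissible at $X_k$.

Suppose first that all $j_k$ equal one arc $j$. The normalized iterates then converge to an eigenvector of $X\mapsto P_jXT_j$. It belongs to the largest eigenvalue $\Lambda$ that occurs in the spectral decomposition of $X_0$. Admissibility passes to the limit, so $|\Lambda-\frac12|\ge\varepsilon$. Since $\Lambda\le1-\mu<\frac12+\varepsilon$, we get $\Lambda\le\frac12-\varepsilon$. This proves (20).

Otherwise $j_k\ne j_{k-1}$ for some $k$, and we derive a contradiction. Let $\nu_k$ denote the tail of $j_k$. By Lemma 4.3(b) and (c), $D_{\nu_k}(X_k)\le\beta$. By (d), the head $\nu'$ of $j_k$ satisfies

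$$D_{\nu'}(X_{k+1})\le\vartheta D_{\nu_k}(X_k)\le\beta.$$

By (b), $j_k$ is not admissible at $X_{k+1}$, so $j_{k+1}\ne j_k$. By (b), (c) and (a), the tail $\nu_{k+1}$ equals $\nu'$. Induction shows that $j_k,j_{k+1},\dots$ is a directed walk and that $D_{\nu_l}(X_l)\to0$.

By a diagonal argument, choose indices $k_i\to\infty$ such that $X_{k_i}/\|X_{k_i}\|$ converges and, for each $l\ge0$, the arc $j_{k_i+l}$ is eventually independent of $i$. The limiting arcs form an infinite directed walk from some node $\nu$, and the limiting matrix has the form $c_\nu\xi^\top\ne0$. If we apply these arcs successively to this matrix, each is admissible by continuity.

Now follow this walk from its first visit to an original vertex. By Lemmas 4.2 and 4.4, traversing an edge $e$ multiplies $\xi$ by a positive multiple of $B_e$. Admissibility of the first arc of a pop edge forces $\xi_1^2+\xi_2^2<4\xi_0^2$ after that pop. By Lemma 4.1 the automaton is immortal, which is the desired contradiction. $\square$

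**COROLLARY 4.6.** *Fix positive rational $\mu,\gamma,q,\delta$ satisfying (11).*

1. *For the rational objectives (4) on $\mathbb R^{27}$, no algorithm computes $R$ to within a fixed absolute error smaller than $\frac12-\mu/q$.*
2. *If the dimension is part of the input, this statement and Theorem 4.5 hold for the objectives (5). These satisfy MFKQ, and each of their branch problems satisfies strict complementarity and second order sufficiency.*
3. *There is a single objective (4) on $\mathbb R^{27}$ for which the following is undecidable: given a rational starting point with a unique run, is $\limsup_k\|x_k\|^{1/k}$ below $\mu/q$ or above $1-\mu/q-\delta$?*

*Proof.* An algorithm as in the first claim would separate the alternatives of Theorem 4.5, applied with a sufficiently small $\delta$. The second claim follows from Proposition 2.1.

For the third, apply the construction to a universal machine. A finite input gives eventually periodic stacks and hence a rational starting point. By Lemma 4.4, the run is unique and follows the computation. If the machine never halts, its factor is at least $r$. If it halts, no arc is admissible from then on, and the factor is $\frac12-\varepsilon$. $\square$

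As in [10], $\gamma$ is only required to be an upper bound in (1). To make it the smallest valid constant, add $\frac\gamma2x_{28}^2$ to every quadratic form. This does not affect which form is selected. The new coordinate contracts by the factor $1-\gamma/q<\mu/q$, so both alternatives of Theorem 4.5 persist.

## 5. Summary and Outlook

Formula (3) provides both an upper bound and an exact value. At localized minimizers satisfying (A1)–(A3), the upper bound needs no kink qualification if $q\ge\gamma+\mu$, or if $q\ge\gamma$ and $\mu/q\le1-1/\sqrt2$. For homogeneous quadratic data the exact value also survives when $q\ge\gamma+\mu$.

For $\gamma\le q<\gamma+\mu$ and $q>2\mu$, the exact value cannot even be approximated. This remains so for a fixed strongly convex function in fixed dimension with explicitly solvable subproblems. In variable dimension it remains so under MFKQ.

Several questions are left open. We do not know whether equality holds in Theorem 3.2 for general $C^2$ data and $q\ge\gamma+\mu$. The construction does not cover $q\le2\mu$. The R-factor is a worst case over starting points, and we have not shown that the slow ones have positive measure. Finally, our instances have suitable multipliers on each branch, but not the common multiplier for all branches assumed in [10, Thm. 4.3]. Whether $R$ is computable under that stronger hypothesis is not settled here.
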